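# The Query Complexity of Finding Adversarial Examples in Deep Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many queries are needed to find an adversarial example of a wide ReLU network with Gaussian weights, input dimension $n$ and depth $L$. We determine the largest change of output that an attack can produce, with its leading constant, as a function of depth, radius and query budget. The hardness bound covers adaptive attacks that see values, gradients and all hidden weights. It is matched by nonadaptive value queries. Polynomially many queries suffice for $L\ll\sqrt n$ and fail for $L\gg\sqrt n$. For $\sqrt n\ll L\ll\sqrt{n\log n}$, adversarial examples exist at distance $n^{-1/2+o(1)}$, but finding one takes $n^{\exp(\Theta(L^2/n))}$ queries. We identify the constant in the top exponent. The proof combines a sunflower lemma on the sphere with chaining for adaptive measurements.

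*MSC classes:* 68T07, 68Q17, 60G15, 60G42

## 1 Introduction

The robustness of a classifier is usually evaluated by attacking it: an algorithm queries values and gradients in search of a nearby input with a different label. Such an evaluation reflects true robustness only if adversarial examples can be found whenever they exist. We examine this assumption for fully connected ReLU networks with random weights. We ask how the power of the best attack depends on (i) the depth of the network, (ii) the perturbation radius, and (iii) the number of queries.

At constant depth, a single gradient step finds an adversarial example (Bubeck et al., 2021; Bartlett et al., 2021; Montanari and Wu, 2022). Bartlett et al. (2021) also showed that at large polynomial depth the network can be nearly constant, and they asked how sensitivity to perturbations decays between these extremes. Madry et al. (2018) suggested that a network may have perturbations far more damaging than those found by gradient ascent, but that first-order methods cannot locate them. We know of no published result that exhibits this behavior for a random network against all query algorithms.

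We answer the depth question for query-bounded adversaries on wide networks. Suppose an attack makes $Q=n^k$ queries and may move a unit input by $\epsilon$. The largest change it can cause in the output, which is itself of order one, is asymptotically
$$
\Delta=\frac{3\pi}{L}\sqrt{n\log r},\qquad r=\min\bigl\{L\epsilon,\;Q^{1/n}\sqrt k\bigr\},\tag{1}
$$
as $n,r\to\infty$. The factor $Q^{1/n}$ matters only for superexponential budgets.

The quantity $r$ is an effective search radius, measured in units of the correlation length $1/L$. With $n^k$ values one can reconstruct the network at distance about $\sqrt k/L$ from the input. Our main task is to prove that no adaptive strategy does better to leading order, however far it travels. Since $\Delta$ grows only like $\sqrt{\log k}$, the required budget grows doubly exponentially in $L^2/n$.

### 1.1 Contributions

- In Section 2, we model an attack as a sequence of adaptive linear measurements of the output layer.
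- In Section 3, we state the matching bounds behind (1) at finite width (Theorem 3.1). They give the optimal success probability (Corollary 3.2), a range of depths at which adversarial examples exist but cannot be found with polynomially many queries (Corollary 3.3), and the query complexity in that range (Corollary 3.4).
- In Section 4, we establish the same law for a general class of Gaussian fields on the sphere (Theorem 4.2). The main step bounds the size of the set that a low-dimensional subspace of measurements can see (Proposition 4.4).
- In Section 5, we show that deep ReLU networks belong to this class, as do infinitely wide networks with smooth activations at the edge of chaos (Theorem 5.3).

All proofs are in the appendices.

### 1.2 Related Works

**Adversarial examples in random networks.** Daniely and Schacham (2020) treated ReLU networks of rapidly decreasing width. Later work covers two-layer networks (Bubeck et al., 2021), constant depth (Bartlett et al., 2021), general activations (Montanari and Wu, 2022) and convolutional networks (Daniely and Mehalel, 2026). These papers show that particular attacks succeed. De Palma et al. (2021) bound the distance to the decision boundary from below in the Gaussian process limit. We instead bound what any attack can do when the boundary is close.

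**Hardness of attacks.** Garg et al. (2020) use cryptography to design tasks on which robustness holds against efficient adversaries only. Głuch and Urbanke (2021) bound the number of label queries an attack needs in terms of the entropy of the decision boundary. Our bounds are unconditional, allow gradient queries, and concern the standard initialization.

**Optimization of Gaussian fields.** Isotropic Gaussian fields on the sphere are spherical spin glasses. Sharp hardness results for a fixed covariance are known for Lipschitz algorithms (Huang and Sellke, 2021) and, in pure models, for low-degree algorithms (Sellke, 2025). Addario-Berry and Maillard (2020) prove a query threshold for Gaussian fields on trees. Zhou and Suzuki (2026) treat gradient queries as linear measurements in lower bounds for sampling. Here the covariance changes with the dimension, and the algorithm and its budget are unrestricted.

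**Kernels of deep networks.** The ReLU kernel is due to Cho and Saul (2009). Its asymptotics in depth, including the constant $3\pi$, appear in Hayou et al. (2019). Its concentration at finite width was studied by Daniely et al. (2016) and Buchanan et al. (2021). Lemmas 5.1 and 5.2 are versions of these known facts, proved in the form we need.

## 2 Attacks as a Measurement Problem

**Notation.** Let $\mathbb S$ be the unit sphere of $\mathbb R^n$, and fix a test point $\xi\in\mathbb S$. For $0<\epsilon\le2$, put $\mathbb B(\epsilon)=\{x\in\mathbb S:\|x-\xi\|\le\epsilon\}$. For an integer budget $Q$, we always write $k=\log Q/\log n$. The notation $a\ll b$ means $a/b\to0$, and $Z$ is a standard normal variable.

A set is *$\sigma$-separated* if its points are at pairwise distance at least $\sigma$. We use the usual volume bounds: a ball of radius $R$ in $\mathbb R^j$ contains a $\sigma$-separated set of at least $(R/\sigma)^j$ points, and none of more than $(1+2R/\sigma)^j$ points.

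### 2.1 Random ReLU Networks

The network of depth $L$ and width $m$ is
$$
h_0(x)=x,\qquad h_\ell(x)=\sqrt{2/m}\,\bigl(W_\ell h_{\ell-1}(x)\bigr)_+,\qquad f(x)=\langle g,h_L(x)\rangle .
$$
Here $W_1\in\mathbb R^{m\times n}$, $W_2,\dots,W_L\in\mathbb R^{m\times m}$ and $g\in\mathbb R^m$ have independent standard normal entries. An *adversarial example* is a point $x$ with $f(x)f(\xi)<0$. Since $f$ is positively homogeneous, it is enough to look for one on $\mathbb S$.

### 2.2 Query Model

**Definition 2.1 (Attack).** Let $g$ be a standard Gaussian vector in a separable Hilbert space $H$, understood as an isonormal process if $\dim H=\infty$. A *$Q$-query attack* chooses $v_1,\dots,v_Q\in H$ one at a time, receives the answers $\langle g,v_t\rangle$, and outputs $X\in\mathbb B(\epsilon)$. Each choice is a measurable function of the earlier answers and of side information independent of $g$.

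For the network, $H=\mathbb R^m$, and the side information includes a random seed and all of $W_1,\dots,W_L$. A value of $f$ anywhere in $\mathbb R^n$ costs one query, and a gradient costs $n$. Counting a gradient as one query would therefore shift $k$ by at most one. Running time is unrestricted.

## 3 Query Complexity of Deep ReLU Networks

This section answers two questions.

(i) How far can an attack with a given budget move the output?

(ii) What budget is needed to change the label at a given depth?

### 3.1 The Optimal Attack

**Theorem 3.1.** For every $\gamma\in(0,1)$ there is $r_0$ with the following property. Let $r$ and $\Delta$ be as in (1), and assume $n,r\ge r_0$ and $m\ge(LQ)^{10}$. Then each statement below holds with probability at least $1-8e^{-n}$.

(a) The output of any given $Q$-query attack satisfies $|f(X)-f(\xi)|\le(1+\gamma)\Delta$.

(b) There is a procedure, independent of all weights, that evaluates $f$ at no more than $Q$ predetermined points, including $\xi$, and returns $X^+,X^-\in\mathbb B(\epsilon)$ with $\pm(f(X^\pm)-f(\xi))\ge(1-\gamma)\Delta$.

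(c) For both signs, $\displaystyle\max_{x\in\mathbb B(\epsilon)}\pm(f(x)-f(\xi))\ge(1-\gamma)\frac{3\pi}{L}\sqrt{n\log(L\epsilon)}$.

Parts (a) and (b) are the main result. Part (c) is a routine Gaussian comparison, included to show that there is something to find. Some condition on the width is necessary in (a), because $m$ queries reveal $g$.

**Corollary 3.2.** If $n,r\to\infty$ and $m\ge(LQ)^{10}$, the optimal probability that a $Q$-query attack outputs an adversarial example is $\mathbb P(|Z|\le\Delta)+o(1)$.

### 3.2 Dependence on Depth

**Corollary 3.3 (Polynomial budgets).** There is an absolute constant $k_0$ such that the following holds. Fix an integer $k\ge k_0$ and $c\in(0,1/2)$. Let $n\to\infty$ with $m\ge n^{10k+10}$.

(i) If $1\ll L\ll\sqrt n$, then $n^k$ value queries find an adversarial example at distance $O(1/L)$ with probability $1-o(1)$.

(ii) If $\sqrt n\ll L\ll\sqrt{n\log n}$, then $\mathbb B(n^{-1/2+c})$ contains an adversarial example with probability $1-o(1)$. However, every $n^k$-query attack finds one, at any distance, with probability $o(1)$.

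**Corollary 3.4 (Doubly exponential law).** Fix $z>0$ and $c\in(0,1/2)$. Suppose that $\sqrt n\ll L\ll\sqrt{n\log n}$, $\epsilon\ge n^{-1/2+c}$ and $m\ge\exp(n^c)$. The least budget that achieves success probability $\mathbb P(|Z|\le z)$ is
$$
Q=n^{k},\qquad k=\exp\Bigl(\Bigl(\frac{2z^2}{9\pi^2}+o(1)\Bigr)\frac{L^2}{n}\Bigr).
$$

**Remark 3.5.** At these depths $f$ gives most inputs the same label, but the separation does not rely on this. In the setting of Corollary 3.3(ii), let $f_0$ be any known classifier with $1\le f_0\le2$ on $\mathbb B(n^{-1/2+c})$. Choose $\alpha\to0$ with $\alpha\sqrt{n\log n}/L\to\infty$. By Theorem 3.1, with high probability $f_0+\alpha f$ is positive at $\xi$ and negative somewhere in this cap, while any given $n^k$-query attack fails to find such a point.

## 4 Single-Scale Gaussian Fields

Once the hidden weights are fixed, $f$ is a Gaussian field. We isolate the property of its covariance that determines the query complexity.

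**Definition 4.1.** Let $\rho(t)=\sum_{p\ge1}b_pt^p$, where $b_p\ge0$, $\rho(1)=1$ and $\lambda^2:=\sum_p pb_p<\infty$. For $A\ge1$, we call $\rho$ *$A$-regular* if
$$
\rho(\cos\theta)\le A(\lambda\theta)^{-1/2}\qquad(0<\theta\le\pi/2).\tag{2}
$$
Let $\Psi:\mathbb S\to H$ be Lipschitz, and let $F(x)=\langle g,\Psi(x)\rangle$, taken in its continuous version. We call $F$ an *$\eta$-realization* of $\rho$ if, for some constant $\bar\rho\ge0$,
$$
\bigl|\langle\Psi(x),\Psi(y)\rangle-\rho(\langle x,y\rangle)+\bar\rho\bigr|\le\eta\qquad(x,y\in\mathbb S).\tag{3}
$$

Such a field varies little over distances below $1/\lambda$ and decorrelates over longer ones.

**Theorem 4.2.** For every $A\ge1$ and $\gamma\in(0,1)$ there is $r_0$ with the following property. Let $F$ be a $Q^{-3}$-realization of an $A$-regular kernel. Put $r=\min\{\lambda\epsilon,Q^{1/n}\sqrt k\}$ and assume $n,r\ge r_0$. Then each statement below holds with probability at least $1-5e^{-n}$.

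(a) The output of any given $Q$-query attack satisfies $|F(X)|\le(1+\gamma)\sqrt{2n\log r}$.

(b) Algorithm 1, with $\tau$ chosen in terms of $\gamma$, uses at most $Q-1$ predetermined differences $F(q)-F(\xi)$ and returns points with $\pm F(X^\pm)\ge(1-\gamma)\sqrt{2n\log r}$.

(c) For both signs, $\max_{\mathbb B(\epsilon)}\pm F\ge(1-\gamma)\sqrt{2n\log(\lambda\epsilon)}$.

**Example 4.3.** The kernel $\rho(t)=t^p$ of a random homogeneous polynomial is $1$-regular, with $\lambda=\sqrt p$. For $n^k\le e^n$, the best value reachable on $\mathbb S$ with $n^k$ queries is $(1+o(1))\sqrt{n\log\min\{p,k\}}$. This holds as $n,p,k\to\infty$ at any relative rates.

Both sides of the theorem use the feature map $\varphi(x)=\bigoplus_p\sqrt{b_p}\,x^{\otimes p}$, whose kernel is $\rho(\langle x,y\rangle)$. Fix $e\in\mathbb S$ and write $x=\alpha e+z$ with $z\perp e$. Let $\varphi_{p,j}(x)$ collect the terms of $\sqrt{b_p}(\alpha e+z)^{\otimes p}$ that have exactly $j$ factors $z$. Different pairs $(p,j)$ give components in orthogonal subspaces, and
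$$
\langle\varphi_{p,j}(x),\varphi_{p,j}(x')\rangle=b_p\binom pj(\alpha\alpha')^{p-j}\langle z,z'\rangle^j .\tag{4}
$$
In particular, $\|\varphi_{p,j}(x)\|^2=b_p\,\mathbb P(\mathrm{Bin}(p,\|z\|^2)=j)$.

### 4.1 Visible Sets

For a subspace $V\subseteq H$ with orthogonal projection $P_V$, define the *visible set*
$$
\mathrm{Vis}_\delta(V)=\{x\in\mathbb S:\|P_V\Psi(x)\|>\delta\}.
$$
At these points, the measurements in $V$ explain more than $\delta^2$ of the variance of $F$.

**Proposition 4.4.** Let $F$ be a $Q^{-3}$-realization of an $A$-regular kernel, with $n\ge2$ and $k\ge5$. Let $\dim V\le Q$ and $\frac12Q^{-1/2}\le\delta\le1$. Then every $(\delta/\lambda)$-separated subset of $\mathrm{Vis}_\delta(V)$ has at most
$$
Q\bigl(C\delta^{-7}\sqrt{k\log k}\bigr)^n
$$
points, where $C$ depends only on $A$.

Decay of correlations alone gives $\sqrt{k\log n}$ in place of $\sqrt{k\log k}$, which is too weak to locate the threshold $\sqrt n$. To remove the dependence on $n$, we find points that leave a common axis in almost orthogonal directions.

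**Lemma 4.5 (Spherical sunflowers).** Let $w>0$, $\omega\in(0,1)$ and $N\in\mathbb N$. Let $T\subset\mathbb S$ be $3w$-separated and contained in a ball of radius $R$. Suppose that
$$
|T|\ge8\exp\bigl(R^2\log(8N)/(\omega w)^2\bigr).
$$
Then there are $e\in\mathbb S$ and $x_1,\dots,x_N\in T$ whose projections $z_i$ onto $e^\perp$ satisfy
$$
\|z_i\|\ge w,\qquad|\langle z_i,z_{i'}\rangle|\le\omega\|z_i\|\|z_{i'}\|\quad(i\ne i').
$$

This is a geometric analogue of the lemma of Erdős and Rado (1960). Its proof parallels the passage to a spread subfamily in Alweiss et al. (2021). Similar configurations play a central role in Subag (2018).

### 4.2 Adaptive Chaining

An adaptive attack chooses its visible set in response to the answers. The next lemma permits a union bound over that random set. A random vector $u\in\mathbb R^Q$ is *predictable* if $u_t$ is a function of $G_1,\dots,G_{t-1}$.

**Lemma 4.6.** Let $G\sim\mathcal N(0,I_Q)$, and let $(u^i)$ be a finite family of predictable vectors. Suppose that on every outcome each $\|u^i\|\le\sigma$ and at most $M$ of the $u^i$ are nonzero. Then for $y>0$,
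$$
\mathbb P\bigl(\max_i|\langle G,u^i\rangle|>\sigma y\bigr)\le2Me^{-y^2/2}.
$$

We apply the lemma at each level of a chaining argument. Chaining for martingales appears in Rakhlin et al. (2015). Here we start the martingale attached to a point only when that point becomes visible.

### 4.3 A Matching Attack

The attack reconstructs $F$ on small spheres and optimizes the reconstruction. It uses a regularized form of the greedy bound of DeVore et al. (2013), which is also close to the determinant argument of Srinivas et al. (2010).

**Lemma 4.7.** Let $U$ be a finite set and $\tau\in(0,1]$. Let $\chi(x)$, $x\in U$, be vectors of norm at most $2$, all within distance $\sqrt\tau$ of a subspace of dimension at most $D$. Then there are $q_1,\dots,q_{2D}\in U$ such that each $x\in U$ has coefficients $c(x)\in\mathbb R^{2D}$ with
$$
\Bigl\|\chi(x)-\sum_ic_i(x)\chi(q_i)\Bigr\|^2+\tau\|c(x)\|^2\le6\sqrt\tau .
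$$

**Algorithm 1: Attack by local reconstruction**

*Input:* $\rho$, $A$, $\xi$, $\epsilon$, $Q$ and an accuracy parameter $\tau$.

1. Set $\epsilon'=\min\{\epsilon,1/2\}$, $K=(A/\tau)^2$, $J=\lfloor\tau k/2\rfloor$ and $w=\min\{\epsilon'/12,\sqrt{\tau J}/\lambda\}$.
2. Choose a $4w$-separated set of $\lceil\min\{(\epsilon'/(12w))^{n-1},Q^{1-\tau}\}\rceil$ centers in $\mathbb B(\epsilon'/2)$.
3. For each center $e$, choose a $(K/\lambda)$-separated set $U_e$ of $\lceil(\lambda w/K)^{n-2}\rceil$ points of the form $\sqrt{1-w^2}\,e+z$, with $z\perp e$ and $\|z\|=w$.
4. Apply Lemma 4.7 on each $U_e$, with $\chi(x)=\varphi(x)-\varphi(\xi)$ and $D=n^J$. Query its nodes and set $\widehat F(x)=\sum_ic_i(x)(F(q_i)-F(\xi))$.
5. Return a maximizer $X^+$ and a minimizer $X^-$ of $\widehat F$ on $\bigcup_eU_e$.

The last step is an exhaustive search, so the algorithm is economical in queries but not in time.

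## 5 Kernels of Deep Networks

One ReLU layer maps a correlation $t$ to
$$
\kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}.
$$
Precisely, $2\,\mathbb E\,\langle W,x\rangle_+\langle W,y\rangle_+=\kappa(\langle x,y\rangle)$ for unit vectors $x,y$ and a standard Gaussian vector $W$ (Cho and Saul, 2009). Write $\kappa_L$ for the $L$-fold iterate, and set
$$
s^2=1-\kappa_L(0),\qquad\rho_L(t)=\frac{\kappa_L(t)-\kappa_L(0)}{s^2}.\tag{5}
$$

### 5.1 ReLU Activations

**Lemma 5.1.** Let $\kappa$ be any power series with nonnegative coefficients such that
$$
\kappa(1-u)=1-u+\beta u^{1+a}+O(u^{1+2a})\qquad(u\downarrow0),
$$
where $\beta>0$ and $a\in\{1/2,1\}$. Then $\rho_L$ is $A$-regular with $A$ independent of $L$, its scale is $\lambda=1/s$, and $s^2=(1+o(1))(a\beta L)^{-1/a}$ as $L\to\infty$.

The ReLU kernel satisfies the hypothesis with $a=1/2$ and $\beta=2\sqrt2/(3\pi)$. Hence $s^2=(1+o(1))\,9\pi^2/(2L^2)$.

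**Lemma 5.2.** There is an absolute constant $C$ such that the following holds. If $\zeta\in(0,1)$ and $m\ge CL^2\zeta^{-2}n(L+\log(1/\zeta))$, then with probability at least $1-e^{-n}$,
$$
\sup_{x,y\in\mathbb S}\bigl|\langle h_L(x),h_L(y)\rangle-\kappa_L(\langle x,y\rangle)\bigr|\le\zeta .
$$

### 5.2 Smooth Activations

The condition $\kappa'(1)=1$ is known as the edge of chaos (Schoenholz et al., 2017). For instance, the activation $u\mapsto1/\sqrt2+(u^2-1)/2$ has $\kappa(t)=(1+t^2)/2$.

**Theorem 5.3.** Let $\kappa$ be a power series with nonnegative coefficients such that $\kappa(1)=\kappa'(1)=1$, $\kappa''(1)>0$ and $\kappa'''(1)<\infty$. Let $f$ be the centered Gaussian field on $\mathbb S$ with covariance $\kappa_L(\langle x,y\rangle)$. Then Theorem 3.1(a) and (b) hold, with $r_0$ depending also on $\kappa$, for
$$
\Delta=2\sqrt{\frac{n\log r}{\kappa''(1)L}},\qquad r=\min\{\epsilon\sqrt L,\,Q^{1/n}\sqrt k\}.
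$$
Part (c) holds with the lower bound obtained from $(1-\gamma)\Delta$ by replacing $r$ with $\epsilon\sqrt L$.

For these networks, adversarial examples exist but are hard to find when $n\ll L\ll n\log n$. The cost there is $n^{\exp(\Theta(L/n))}$ queries.

## 6 Conclusion

In wide random networks, depth separates the existence of adversarial examples from the ability to find them. Beyond depth $\sqrt n$, the number of queries needed to attack a ReLU network grows doubly exponentially in $L^2/n$. Adaptivity, gradients and knowledge of the hidden layers do not change the leading constant.

Our results concern queries. They leave open the running time of an attack that reads every weight, and they do not give the leading constant when $r$ stays bounded. It would also be useful to know whether the separation survives training.

## References

- L. Addario-Berry and P. Maillard (2020). The algorithmic hardness threshold for continuous random energy models. *Math. Stat. Learn.*
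- R. Alweiss, S. Lovett, K. Wu and J. Zhang (2021). Improved bounds for the sunflower lemma. *Ann. of Math.*
- P. Bartlett, S. Bubeck and Y. Cherapanamjeri (2021). Adversarial examples in multi-layer random ReLU networks. *NeurIPS*.
- S. Bubeck, Y. Cherapanamjeri, G. Gidel and R. Tachet des Combes (2021). A single gradient step finds adversarial examples on random two-layers neural networks. *NeurIPS*.
- S. Buchanan, D. Gilboa and J. Wright (2021). Deep networks and the multiple manifold problem. *ICLR*.
- Y. Cho and L. Saul (2009). Kernel methods for deep learning. *NeurIPS*.
- A. Daniely, R. Frostig and Y. Singer (2016). Toward deeper understanding of neural networks. *NeurIPS*.
- A. Daniely and I. Mehalel (2026). Most convolutional networks suffer from small adversarial perturbations. arXiv:2602.03415.
- A. Daniely and H. Schacham (2020). Most ReLU networks suffer from $\ell^2$ adversarial perturbations. *NeurIPS*.
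- G. De Palma, B. Kiani and S. Lloyd (2021). Adversarial robustness guarantees for random deep neural networks. *ICML*.
- R. DeVore, G. Petrova and P. Wojtaszczyk (2013). Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*
- P. Erdős and R. Rado (1960). Intersection theorems for systems of sets. *J. London Math. Soc.*
- S. Garg, S. Jha, S. Mahloujifar and M. Mahmoody (2020). Adversarially robust learning could leverage computational hardness. *ALT*.
- G. Głuch and R. Urbanke (2021). Query complexity of adversarial attacks. *ICML*.
- S. Hayou, A. Doucet and J. Rousseau (2019). On the impact of the activation function on deep neural networks training. *ICML*.
- B. Huang and M. Sellke (2021). Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu (2018). Towards deep learning models resistant to adversarial attacks. *ICLR*.
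- A. Montanari and Y. Wu (2022). Adversarial examples in random neural networks with general activations. arXiv:2203.17209.
- A. Rakhlin, K. Sridharan and A. Tewari (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*.
- S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein (2017). Deep information propagation. *ICLR*.
- M. Sellke (2025). Tight low degree hardness for optimizing pure spherical spin glasses. arXiv:2504.04632.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger (2010). Gaussian process optimization in the bandit setting. *ICML*.
- E. Subag (2018). Free energy landscapes in spherical spin glasses. arXiv:1804.10576.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- H. Zhou and T. Suzuki (2026). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

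## A Visible Sets

In Appendices A and B, constants $C$ depend only on $A$, and $\eta=Q^{-3}$.

### A.1 Proof of Lemma 4.5

Put $\beta=\log(8N)/(\omega w)^2$. Let $c\in\mathbb R^n$ maximize
$$
\Theta(c)=\sum_{x\in T}e^{-\beta\|x-c\|^2}.
$$
Comparison with the center of the ball gives $\Theta(c)\ge|T|e^{-\beta R^2}\ge8$. So the probability measure $\nu(x)=e^{-\beta\|x-c\|^2}/\Theta(c)$ on $T$ has atoms of mass at most $1/8$.

For every $v\in\mathbb R^n$, the inequality $\Theta(c+v)\le\Theta(c)$ reads
$$
\mathbb E_\nu\, e^{2\beta\langle x-c,v\rangle}\le e^{\beta\|v\|^2}.
$$
Take $v=\pm\omega wu$ for a unit vector $u$. Markov's inequality gives
$$
\nu\bigl(|\langle x-c,u\rangle|>\omega w\bigr)\le2e^{-\beta\omega^2w^2}=\frac1{4N}.\tag{6}
$$

Choose $e\in\mathbb S$ with $c\in\mathbb Re$, and let $z(x)$ be the projection of $x$ onto $e^\perp$. For $u\perp e$ we have $\langle x-c,u\rangle=\langle z(x),u\rangle$. Moreover, any two unit vectors satisfy
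$$
\min_\pm\|x\pm e\|^2=2(1-|\langle x,e\rangle|)\le2(1-\langle x,e\rangle^2).\tag{7}
$$
Hence a point with $\|z(x)\|<w$ lies within $\sqrt2w$ of $e$ or $-e$. By separation, $T$ has at most two such points, and their mass is at most $1/4$.

Suppose that $x_1,\dots,x_j$ have been chosen, with $0\le j<N$. Exclude the points just described. For each $i\le j$, also exclude the event in (6) with $u=z_i/\|z_i\|$. The excluded mass is at most $1/2$, so some $x\in T$ remains. It satisfies $\|z(x)\|\ge w$ and
$$
|\langle z(x),z_i\rangle|\le\omega w\|z_i\|\le\omega\|z(x)\|\|z_i\|\qquad(i\le j).
$$
Take it as $x_{j+1}$. ∎

### A.2 Proof of Proposition 4.4

Let $N=\lceil6Q/\delta^2\rceil$. Since $Q\ge32$, we have $N\le7Q/\delta^2\le Q^3$.

**Step 1: a forbidden configuration.** Call $x_1,\dots,x_N\in\mathbb S$ *scattered* if the matrix $(\rho(\langle x_i,x_{i'}\rangle))$ is a sum $B'+B''$ of positive semidefinite matrices with
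$$
B'_{ii}\le\delta^2/2,\qquad|B''_{ii'}|\le1/N\quad(i\ne i').
$$
We claim that scattered points cannot all be visible.

By (3), the Gram matrix of the vectors $\Psi(x_i)$ is $\Gamma=B'+B''-\bar\rho\mathbf 1\mathbf 1^\top+E$, with $\|E\|_{\rm op}\le N\eta\le1$. Since $B''_{ii}\le1$, we also have $\|B''\|_{\rm op}\le2$. The sum $\sum_i\|P_V\Psi(x_i)\|^2$ is at most the sum of the $Q$ largest eigenvalues of $\Gamma$. That sum equals $\operatorname{tr}(\Pi\Gamma)$ for an orthogonal projection $\Pi$ of rank $Q$. As $\bar\rho\ge0$,
$$
\sum_i\|P_V\Psi(x_i)\|^2\le\operatorname{tr}B'+3Q\le N\delta^2 .
$$
This proves the claim.

**Step 2: low degrees.** Put $d=(8A/\delta^2)^2/\lambda$. Then
$$
\sum_{p<d^{-2}}b_p\le\delta^2/4.\tag{8}
$$
Indeed, the sum is empty if $d\ge1$. Otherwise $\cos^pd\ge1-pd^2/2\ge1/2$ for each $p$ in it. By (2), the sum is then at most $2\rho(\cos d)\le2A(\lambda d)^{-1/2}=\delta^2/4$.

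**Step 3: a coarse cover.** Suppose $N$ points satisfy $1-\langle x_i,x_{i'}\rangle^2\ge2d^2\log N$ for all $i\ne i'$. Then $|\langle x_i,x_{i'}\rangle|^p\le1/N$ for $p\ge d^{-2}$. Placing these degrees in $B''$ and the others in $B'$ shows that the points are scattered.

A maximal family of visible points with this pairwise property therefore has fewer than $N$ members. By maximality and (7), $\mathrm{Vis}_\delta(V)$ is covered by $2N$ balls of radius $R=2d\sqrt{\log N}$.

If $k>n^{1/5}$, then $\log N\le3k\log n\le15k\log k$. A $(\delta/\lambda)$-separated visible set then has at most
$$
2N(1+2R\lambda/\delta)^n\le Q\bigl(C\delta^{-7}\sqrt{k\log k}\bigr)^n
$$
points, as required.

**Step 4: sunflowers are scattered.** Now assume $k\le n^{1/5}$. Put
$$
J=\lceil12k\rceil,\qquad\omega=n^{-1/4},\qquad w=4d\sqrt J/\delta .
$$
Let $x_i=\alpha_ie+z_i$ be $N$ points as in the conclusion of Lemma 4.5. Let $B''$ be the sum of the Gram matrices (4) over $p\ge d^{-2}$ and $j\ge J$. Let $B'$ be the sum of the remaining ones. For $i\ne i'$,
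$$
|B''_{ii'}|\le\omega^J\sum_pb_p\bigl(|\alpha_i\alpha_{i'}|+\|z_i\|\|z_{i'}\|\bigr)^p\le\omega^J\le Q^{-3}\le1/N .
$$
For $p\ge d^{-2}$, the variable $\mathrm{Bin}(p,\|z_i\|^2)$ has mean $\mu\ge16J/\delta^2$. By Chebyshev's inequality, it is smaller than $J$ with probability at most $4/\mu\le\delta^2/4$. Together with (8), this gives $B'_{ii}\le\delta^2/2$. So the points are scattered.

**Step 5: a fine cover.** Since $\log N\le3k\log n$ and $\log(8N)\le4k\log n$,
$$
\frac{R^2\log(8N)}{(\omega w)^2}=\frac{\sqrt n\,\delta^2\log N\log(8N)}{4J}\le\frac{\sqrt n\,k\log^2n}{4}\le2n .
$$
By Lemma 4.5 and Steps 1 and 4, a $3w$-separated visible set inside one ball of the coarse cover has fewer than $8e^{2n}$ points. Taking a maximal such set in each ball, we cover $\mathrm{Vis}_\delta(V)$ by $16Ne^{2n}$ balls of radius $3w$.

Each of these balls holds at most $(1+6w\lambda/\delta)^n\le(C\delta^{-6}\sqrt k)^n$ points of a $(\delta/\lambda)$-separated set. The result follows from $N\le7Q\delta^{-2}\le7Q\delta^{-n}$. ∎

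## B Query Bounds for Gaussian Fields

We use two standard facts (Vershynin, 2018).

- *Sudakov–Fernique.* If centered Gaussian vectors satisfy $\mathbb E(Y_i-Y_j)^2\ge\mathbb E(Y'_i-Y'_j)^2$ for all $i,j$, then $\mathbb E\max Y_i\ge\mathbb E\max Y_i'$.
- *Gaussian concentration.* A $\sigma$-Lipschitz function of a standard Gaussian vector exceeds its mean by $y$ with probability at most $e^{-y^2/(2\sigma^2)}$.

Since $r\le n^{k/n}\sqrt k\le2^k\sqrt k$, taking $r_0$ large also makes $k$ and $Q$ large.

### B.1 Proof of Lemma 4.6

Put $\theta=y/\sigma$ and $Y_i=\exp(\theta\langle G,u^i\rangle-\theta^2\|u^i\|^2/2)$. Integrating out $G_Q,\dots,G_1$ in turn gives $\mathbb EY_i=1$. Since $Y_i=1$ when $u^i=0$,
$$
\mathbb E\sum_iY_i\mathbf 1\{u^i\ne0\}=\sum_i\mathbb P(u^i\ne0)\le M .
$$
If $\langle G,u^i\rangle>\sigma y$, then $u^i\ne0$ and $Y_i>e^{y^2/2}$. By Markov's inequality, this happens for some $i$ with probability at most $Me^{-y^2/2}$. The same argument applies to $-u^i$. ∎

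### B.2 Proof of Theorem 4.2(a)

**Reduction to the posterior mean.** Condition on the side information. By Gram–Schmidt, we may assume that $v_1,\dots,v_Q$ are orthonormal; a redundant query is replaced by a new direction, enlarging $H$ if necessary. Then $G=(\langle g,v_t\rangle)_{t\le Q}$ is standard Gaussian, and $v_t$ is a function of $G_1,\dots,G_{t-1}$.

Let $V$ be the span of the queries. The vector
$$
\psi(x)=(\langle v_t,\Psi(x)\rangle)_{t\le Q}
$$
is predictable and has norm $\|P_V\Psi(x)\|\le\sqrt{1+\eta}$.

Given $G$, the output $X$ is fixed, and the component of $g$ orthogonal to $V$ is still standard Gaussian. So $F(X)-\langle G,\psi(X)\rangle$ is conditionally centered Gaussian with variance at most $2$. Its absolute value exceeds $2\sqrt n$ with probability at most $2e^{-n}$. It remains to bound $|\langle G,\psi(x)\rangle|$ uniformly on $\mathbb B(\epsilon)$.

**Nets.** Fix a small $\delta>0$, and take $r_0$ so large that $\delta>Q^{-1/2}$. Put $\delta_i=2^{-i}\delta$, and let $I$ be the first index with $\delta_I\le Q^{-1/2}$. For $i\le I$, fix a maximal $(\delta_i/\lambda)$-separated set $T_i\subset\mathbb B(\epsilon)$ and a nearest-point map $\pi_i:\mathbb B(\epsilon)\to T_i$. On every outcome,
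$$
|T_i\cap\mathrm{Vis}_{\delta_i}(V)|\le M_i:=\bigl(C\delta_i^{-7}r\sqrt{\log r}\bigr)^n.\tag{9}
$$
If $r=\lambda\epsilon$, this is the volume bound for $T_i$. Otherwise it follows from Proposition 4.4, because $k\le r^2$.

By (3) and the inequality $1-t^p\le p(1-t)$, we have $\|\Psi(x)-\Psi(y)\|^2\le\lambda^2\|x-y\|^2+4\eta$. Since $2\sqrt\eta\le\delta_I$, this gives $\|\psi(x)-\psi(\pi_ix)\|\le2\delta_i$.

**Delayed martingales.** For $y\in T_i$, define the predictable vector $u^i(y)$ by
$$
u^i(y)_t=\psi(y)_t\,\mathbf 1\Bigl\{\sum_{t'\le t}\psi(y)_{t'}^2>\delta_i^2\Bigr\}.
$$
It vanishes unless $y\in\mathrm{Vis}_{\delta_i}(V)$. The deleted coordinates form an initial segment of norm at most $\delta_i$. Hence $\|\psi(x)-u^i(\pi_ix)\|\le3\delta_i$. Decompose
$$
\psi(x)=u^0(\pi_0x)+\sum_{i=1}^I\bigl(u^i(\pi_ix)-u^{i-1}(\pi_{i-1}x)\bigr)+\bigl(\psi(x)-u^I(\pi_Ix)\bigr).
$$

The first term is indexed by $T_0$ and has norm at most $\sqrt{1+\eta}$. By (9), it is nonzero for at most $M_0$ indices.

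The $i$-th difference has norm at most $9\delta_i$. It is indexed by the deterministic set of pairs $(\pi_ix,\pi_{i-1}x)$. The two points of a pair are within $3\delta_i/\lambda$, so each net point has at most $7^n$ partners. By (9), at most $2\cdot7^nM_i$ pairs give a nonzero vector.

Apply Lemma 4.6 at each level $i\ge0$ with
$$
y_i^2=2\log(4\cdot7^nM_i)+2(i+1)n\le2n\log r+n\log\log r+Cn\bigl(i+\log(2/\delta)\bigr).
$$
The failure probabilities sum to at most $\sum_ie^{-(i+1)n}\le2e^{-n}$.

The last term contributes at most $3Q^{-1/2}\|G\|$. This is at most $6$, except with probability $e^{-Q/2}\le e^{-n}$.

Altogether, with probability at least $1-5e^{-n}$,
$$
\begin{aligned}
|F(X)|&\le\sqrt{1+\eta}\,y_0+9\sum_{i=1}^I\delta_iy_i+6+2\sqrt n\\
&\le(1+C\delta)\sqrt{2n\log r+n\log\log r}+C\sqrt{n\log(2/\delta)} .
\end{aligned}
$$
Choose $\delta$ with $C\delta\le\gamma/2$, and then choose $r_0$ large. ∎

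### B.3 Proof of Lemma 4.7

Define
$$
E_j(x)=\min_{c\in\mathbb R^j}\Bigl\{\Bigl\|\chi(x)-\sum_{i\le j}c_i\chi(q_i)\Bigr\|^2+\tau\|c\|^2\Bigr\},
$$
and let $q_{j+1}$ maximize $E_j$ over $U$. The numbers $\max E_j$ are nonincreasing in $j$.

Let $\Gamma$ be the Gram matrix of $\chi(q_1),\dots,\chi(q_{2D})$. Then $\Gamma+\tau I$ is the Gram matrix of the vectors $(\chi(q_j),\sqrt\tau\,\mathbf e_j)$, where the $\mathbf e_j$ are orthonormal. The squared distance from the $j$-th vector to the span of its predecessors is $E_{j-1}(q_j)+\tau$. Therefore
$$
\det(\Gamma+\tau I)\ge(\max E_{2D})^{2D}.
$$

By hypothesis, $\Gamma$ is the sum of a matrix of rank at most $D$ and a positive semidefinite matrix of trace at most $2D\tau$. Restricting to a $D$-dimensional subspace of the kernel of the first matrix shows that the $D$ smallest eigenvalues of $\Gamma$ sum to at most $2D\tau$. The other $D$ eigenvalues sum to at most $\operatorname{tr}\Gamma\le8D$. By the AM–GM inequality, $\det(\Gamma+\tau I)\le(3\tau)^D9^D$. Hence $\max E_{2D}\le\sqrt{27\tau}\le6\sqrt\tau$. ∎

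### B.4 Proof of Theorem 4.2(b) and (c)

Fix a small $\tau$, and take $r_0$ large in terms of $\tau$ and $A$. Then $J\ge1$ and $w\ge K/\lambda$ in Algorithm 1.

**The algorithm is well defined.** For the centers, take a $4w$-separated set in the ball of radius $\epsilon'/3$ in $\xi^\perp$, and lift it by $z\mapsto\sqrt{1-\|z\|^2}\,\xi+z$. Lifting does not decrease distances, and the image lies in $\mathbb B(\epsilon'/2)$ by (7). In the same way, $U_e$ is obtained by lifting from an $(n-2)$-dimensional ball of radius $w$. The volume bound supplies enough points in both cases.

On $U_e$ the coordinate $\alpha$ is constant. So $\bigoplus_p\varphi_{p,j}(x)$ is a fixed linear function of $z^{\otimes j}$, and it ranges over a space of dimension at most $n^j$. The spaces with $j<J$, together with $\varphi(\xi)$, span at most $n^J$ dimensions. By (4) and Markov's inequality, the squared distance from $\chi(x)$ to this span is at most
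$$
\sum_pb_p\,\mathbb P(\mathrm{Bin}(p,w^2)\ge J)\le\lambda^2w^2/J\le\tau .
$$
Thus Lemma 4.7 applies. The total number of nodes is at most $2n^J\cdot2Q^{1-\tau}\le4Q^{1-\tau/2}\le Q-1$.

**The candidate set.** Let $U=\bigcup_eU_e$. Points of $U_e$ are within $\sqrt2w$ of $e$. Hence $U\subset\mathbb B(\epsilon')$, and different sets $U_e$ are at distance at least $w$. So $U$ is $(K/\lambda)$-separated. Considering the possible values of the minima in lines 1 and 2 of the algorithm gives
$$
|U|\ge\min\Bigl\{\Bigl(\frac{\lambda\epsilon'}{12K}\Bigr)^{n-2},\;Q^{1-\tau}\Bigl(\frac{\sqrt{\tau J}}{K}\Bigr)^{n-2}\Bigr\}.
$$
Since $\epsilon'\ge\epsilon/4$, for large $r_0$ we obtain
$$
\log|U|\ge(1-2\tau)\,n\log r.\tag{10}
$$

**The extremes of $F$.** Distinct points $x,y\in U$ make an angle between $K/\lambda$ and $\pi/2$. By (2), $\rho(\langle x,y\rangle)\le\tau$, and so
$$
\mathbb E(F(x)-F(y))^2\ge2(1-\tau)-4\eta\ge2(1-2\tau).
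$$
Compare with independent Gaussians of variance $1-2\tau$. The expected maximum of $N$ independent standard Gaussians is $(1+o(1))\sqrt{2\log N}$. By Sudakov–Fernique and Gaussian concentration, with probability at least $1-2e^{-n}$ and for both signs,
$$
\max_U\pm F\ge(1-3\tau)\sqrt{2\log|U|}-2\sqrt n.\tag{11}
$$

**The reconstruction error.** The error $F(x)-F(\xi)-\widehat F(x)$ is a linear combination of values of $F$. Its coefficients sum to zero, so the term $\bar\rho$ in (3) cancels from its variance. Their $\ell_1$ norm is at most $2(1+\|c(x)\|_1)$, and Lemma 4.7 gives $\|c(x)\|_1^2\le12Q/\sqrt\tau$. The variance is therefore at most
$$
6\sqrt\tau+4\eta(1+\|c(x)\|_1)^2\le7\sqrt\tau .
$$
By a union bound, with probability at least $1-e^{-n}$ all errors on $U$ are at most $3\tau^{1/4}\sqrt{2\log(2|U|)+2n}$ in absolute value.

Optimizing $\widehat F$ instead of $F$ loses at most twice this amount. By (10) and (11), for large $r_0$,
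$$
\pm F(X^\pm)\ge(1-10\tau^{1/4})\sqrt{2n\log r}.
$$
Taking $\tau$ small proves (b).

For (c), use line 3 of the algorithm with $e=\xi$ and with $w$ replaced by $\epsilon'/12$. This gives a $(K/\lambda)$-separated set $U\subset\mathbb B(\epsilon')$ with $\log|U|\ge(1-2\tau)n\log(\lambda\epsilon)$. The proof of (11) applies to this set unchanged. ∎

## C Deep Networks

### C.1 Proof of Lemma 5.1

The expansion gives $\kappa(1)=\kappa'(1)=1$. So $\kappa_L$ has nonnegative coefficients and $\kappa_L(1)=\kappa_L'(1)=1$. It follows that $\rho_L(1)=1$ and $\lambda^2=1/s^2$.

Since $\kappa$ is not affine, it is strictly convex on $[0,1]$, and $t<\kappa(t)<1$ on $[0,1)$. The function $(1-\kappa(t))^{-a}-(1-t)^{-a}$ is therefore positive and continuous on $[0,1)$. By the expansion, it equals $a\beta+O((1-t)^a)$. In particular it is bounded below by a positive constant, which gives $(1-\kappa_\ell(t))^a=O(1/(\ell+1))$.

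Summing over the layers, we obtain, uniformly in $t\in[0,1)$,
$$
Y_t:=(1-\kappa_L(t))^{-a}=(1-t)^{-a}+a\beta L+O(\log(L+1)).
$$
At $t=0$ this is the stated asymptotic for $s$. It also shows that $Y_0=\lambda^{2a}$ is of order $L$. For $t=\cos\theta$ with $0<\theta\le\pi/2$,
$$
\rho_L(t)=1-\Bigl(\frac{Y_0}{Y_t}\Bigr)^{1/a}\le\frac{2(Y_t-Y_0)}{Y_0}=O\Bigl((\lambda\theta)^{-2a}+\frac{\log(L+1)}{L}\Bigr).
$$
The second term is $O(\lambda^{-1/2})$, and hence $O((\lambda\theta)^{-1/2})$. This proves (2) when $\lambda\theta\ge1$. When $\lambda\theta<1$, (2) follows from $\rho_L\le1$.

For ReLU, $\kappa(0)=1/\pi$ and $\kappa'(t)=1/2+\arcsin(t)/\pi$, so the coefficients are nonnegative. Also
$$
\kappa(\cos\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi}=\cos\theta+\frac{\theta^3}{3\pi}+O(\theta^5).
$$
Substituting $u=1-\cos\theta$, for which $\theta=\sqrt{2u}\,(1+O(u))$, gives the required expansion. ∎

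### C.2 Proof of Lemma 5.2

Put $\zeta'=\zeta/(8L)$ and fix $x,y\in\mathbb S$. Let $t_\ell$ be the cosine of the angle between $h_\ell(x)$ and $h_\ell(y)$. Given the earlier layers,
$$
\frac{\langle h_\ell(x),h_\ell(y)\rangle}{\|h_{\ell-1}(x)\|\,\|h_{\ell-1}(y)\|}
$$
is an average of $m$ independent variables with mean $\kappa(t_{\ell-1})$ and bounded subexponential norm. By Bernstein's inequality, it is within $\zeta'$ of this mean, except with probability $2e^{-cm\zeta'^2}$ for an absolute constant $c>0$.

Suppose this holds in every layer for the pairs $(x,x)$, $(y,y)$ and $(x,y)$. Then each layer multiplies squared norms by a factor in $[1-\zeta',1+\zeta']$, so no denominator vanishes. Moreover $|t_\ell-\kappa(t_{\ell-1})|\le2\zeta'$. Since $\kappa$ is $1$-Lipschitz on $[-1,1]$, we get $|t_L-\kappa_L(t_0)|\le2L\zeta'$. The product of the final norms is within $2L\zeta'$ of $1$. The kernel error at $(x,y)$ is thus at most $\zeta/2$.

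Each $\|W_\ell\|_{\rm op}$ is at most $3\sqrt m$, except with probability $2e^{-cm}$ (Vershynin, 2018). On these events, $h_L$ is $5^L$-Lipschitz and bounded by $5^L$ on $\mathbb S$. Passing to a net of mesh $\zeta\,25^{-L}/8$ then changes the kernel error by at most $\zeta/2$. There is such a net with at most $(24\cdot25^L/\zeta)^n$ points. A union bound over its pairs and over the layers proves the lemma. ∎

### C.3 Proof of Theorems 3.1 and 5.3

Since $r\le2L$, taking $r_0$ large makes $L$ large. Apply Lemma 5.2 with $\zeta=s^2Q^{-3}/4$. By Lemma 5.1 and $n\le Q$, the width it requires is at most $CL^7Q^8\le(LQ)^{10}$. Condition on hidden weights that satisfy its conclusion.

Let $\bar h$ be the average of $h_L$ over $\mathbb S$, and put $\Psi=(h_L-\bar h)/s$. Let $\bar\rho$ be the average of $\rho_L(\langle x,u\rangle)$ over $u\in\mathbb S$. It does not depend on $x$, and it is nonnegative because odd moments vanish. Expanding $\langle\Psi(x),\Psi(y)\rangle$ into four terms gives (3) with error $4\zeta/s^2=Q^{-3}$. So $F=\langle g,\Psi\rangle$ is a $Q^{-3}$-realization of $\rho_L$, and
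$$
f(x)-f(\xi)=s\,(F(x)-F(\xi)).
$$
In particular, the differences needed by Algorithm 1 can be computed from values of $f$. Also, $|F(\xi)|\le2\sqrt n$ except with probability $2e^{-n}$.

Apply Theorem 4.2 with $\gamma/2$. By Lemma 5.1, $\lambda/L\to\sqrt2/(3\pi)$. The parameter $r'$ of that theorem therefore lies in $[r/10,r]$, and
$$
s\sqrt{2n\log r'}=(1+o(1))\Delta,\qquad2s\sqrt n=o(\Delta),
$$
uniformly as $r_0\to\infty$. This proves (a) and (b). Part (c) follows in the same way, with $L\epsilon$ in place of $r$. The failure probability is at most $(1+2+5)e^{-n}$.

For Theorem 5.3, write $f=\sqrt{\kappa_L(0)}\,g_0+sF$, where $g_0$ is a standard normal variable independent of $F=\langle g,\varphi\rangle$. Then $F$ is a $0$-realization of $\rho_L$. Lemma 5.1 applies with $a=1$ and $\beta=\kappa''(1)/2$, and it gives $s^2=\lambda^{-2}=(2+o(1))/(\kappa''(1)L)$. The argument of the previous paragraph completes the proof. ∎

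### C.4 Proof of Corollaries 3.2–3.4

By Lemma 5.2, $\|h_L(\xi)\|\to1$ in probability in each setting. Hence $f(\xi)$ converges to $Z$ in total variation.

**Corollary 3.2.** A successful attack has $|f(\xi)|\le|f(X)-f(\xi)|$. Theorem 3.1(a) therefore bounds its success probability by $\mathbb P(|Z|\le(1+\gamma)\Delta)+o(1)$.

Conversely, use Theorem 3.1(b), and output $X^-$ if $f(\xi)>0$ and $X^+$ otherwise. This succeeds with probability at least $\mathbb P(|Z|<(1-\gamma)\Delta)-o(1)$. Both Gaussian probabilities are within $O(\gamma)$ of $\mathbb P(|Z|\le\Delta)$, uniformly in $\Delta$. Let $\gamma\to0$.

**Corollary 3.3.** Take $\gamma=1/2$ and $k_0=\lceil r_0^2\rceil$. The width condition holds because $L\le n$ for large $n$. For (i), take $\epsilon=r_0/L$. Then $r=r_0$ and $\Delta\to\infty$, so Theorem 3.1(b) gives the claim.

For (ii), first take $\epsilon=n^{-1/2+c}$. Then $L\epsilon\ge n^c$ for large $n$, and the bound in Theorem 3.1(c) tends to infinity. So adversarial examples exist in this cap. Next take $\epsilon=2$. Then $r\to\sqrt k$ and $\Delta\to0$, so Theorem 3.1(a) bounds the success probability by $o(1)$.

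**Corollary 3.4.** Fix a small $\gamma>0$, and choose integer budgets with
$$
\log k=(1\pm\gamma+o(1))\frac{2z^2L^2}{9\pi^2n}.
$$
Then $k\to\infty$ and $k=n^{o(1)}$. It follows that $(LQ)^{10}\le m$ for large $n$, that $Q^{1/n}\to1$, and that $r=(1+o(1))\sqrt k$. Hence $\Delta\to z\sqrt{1\pm\gamma}$.

By Corollary 3.2, for large $n$ the larger budget achieves success probability $\mathbb P(|Z|\le z)$ and the smaller one does not. The optimal success probability is nondecreasing in $Q$, and $\gamma$ is arbitrary. ∎
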